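# Admissibility of local polynomial regression for circular predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider local polynomial regression with a random design on the $d$-dimensional torus and a fixed, positive, continuous, symmetric kernel. The risk is the design-weighted mean integrated squared error, the errors are normal, and the regression function and design density are smooth and unknown. The local constant fit to $n$ observations is admissible among all estimators if and only if every kernel matrix of order $\lfloor (n+1)/2\rfloor$ is positive semidefinite. The sine polynomial fit of degree $p\ge1$ is inadmissible once $n\ge 3dp+2$. We also give an admissible estimator with the asymptotic mean squared error of the von Mises local linear fit, and Euclidean versions of the first two results.

*MSC:* 62C15, 62G08

## 1. Introduction

Suppose that a real response is to be predicted from $d$ angles. Di Marzio et al. (2009) estimate the regression function at $\theta$ by the intercept in a kernel-weighted least squares fit of

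$$\beta_0+\sum_{j=1}^d\sum_{t=1}^p\beta_{jt}\sin^t(\cdot-\theta_j).\tag{1}$$

For density estimation they compare kernels at finite sample sizes, through their Fourier coefficients. Their regression theory is asymptotic, and their simulations show that it loses accuracy as $d$ grows. This raises an exact question: for a given $n$, which choices of degree and kernel give an estimator that cannot be uniformly improved?

Asymptotic theory favours the local linear fit. With the Epanechnikov kernel it is asymptotically minimax among linear smoothers, whereas the local constant (Nadaraya–Watson) fit has minimax efficiency zero (Fan, 1992, 1993). We show that admissibility gives the opposite verdict. With normal errors and unknown smooth regression function and design density, the local constant fit with a von Mises kernel is admissible among *all* estimators, for every $n$, $d$ and concentration. With the Epanechnikov kernel it is inadmissible for $n\ge5$. Fits of degree $p\ge1$ are inadmissible for every positive continuous symmetric kernel, once $n\ge3dp+2$.

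The closest earlier work concerns error at the design points. Cohen (1966) showed that a linear estimator of a normal mean vector can be admissible only if its matrix is symmetric, and Zhao (1999) used this theory to improve kernel smoothers. That argument typically rejects the Nadaraya–Watson estimator too, and it does not address error at new points. Conditioning on the design is not enough either, since Brown (1990) showed that a conditionally admissible regression estimator can be unconditionally inadmissible. Cline (1988) characterized admissible kernels by their Fourier transforms, but for densities and within the class of kernel estimators. We know of no earlier proof that a kernel regression estimator is admissible among all estimators under integrated loss.

Throughout, the smoothing parameter is non-random and the loss is weighted by the design distribution. We do not estimate the size of the gain over local polynomials, which we expect to be small for dense designs.

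In Section 2 we give an admissibility criterion for linear smoothers, and find the best factor by which their leave-one-out error can be reduced for all responses at once. Section 3 applies these results to local polynomials, and constructs an admissible estimator with the asymptotic advantages of the local linear fit. Section 4 contains examples.

## 2. Linear smoothers

### 2.1. Definitions

Let $\mathbb T$ be the torus $[0,2\pi)^d$, and put $N:=n+1$. Let $(\Theta_i,Y_i)$, $i=1,\dots,N$, be i.i.d. in $\mathbb T\times\mathbb R$ with $\mathsf EY_1^2<\infty$, conditional mean $m$ and conditional variance $\sigma^2(\cdot)$. The first $n$ pairs are the data. An estimator $\hat m(\theta)$ is any Borel function of $\theta$ and the data. Its risk and prediction error are

$$\mathsf{MISE}[\hat m]:=\mathsf E\{\hat m(\Theta_N)-m(\Theta_N)\}^2,\qquad \mathsf{PE}[\hat m]:=\mathsf E\{Y_N-\hat m(\Theta_N)\}^2 .$$

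These differ by $\mathsf E\sigma^2(\Theta_N)$, so they order estimators identically.

**Definition 1.** In the *normal model*, the design density $f$ is positive and $C^\infty$, $m$ is $C^\infty$, and $Y_i=m(\Theta_i)+\sigma\varepsilon_i$, with a constant $\sigma>0$ and standard normal $\varepsilon_i$ independent of $\Theta_i$. All of $f,m,\sigma$ are unknown.

(i) $\hat m$ is *admissible* if no estimator has MISE at most as large throughout the normal model and smaller somewhere in it.

(ii) $\tilde m$ *universally improves* $\hat m$ if $\mathsf{MISE}[\tilde m]\le\mathsf{MISE}[\hat m]$ for every distribution with $\mathsf EY_1^2<\infty$, with strict inequality whenever the right side is finite, the design has a positive density and $\sigma^2(\cdot)>0$.

An estimator which can be universally improved is inadmissible. (If its risk is infinite throughout the normal model, a constant beats it.)

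**Definition 2.** A *linear smoother* is an estimator $\hat m(\theta)=\sum_{j\le n} w_jY_j$, unaffected by relabelling the data, whose weights depend only on $\theta,\Theta_1,\dots,\Theta_n$ and sum to one. Its *residual matrix* at $x=(x_1,\dots,x_N)\in\mathbb T^N$ is the $N\times N$ matrix $R(x)$ such that $\{R(x)y\}_i$ equals $y_i$ minus the estimate at $x_i$ computed from $(x_k,y_k)$, $k\ne i$.

Thus $R$ has unit diagonal, $R\mathbf 1=0$, and permuting $x$ permutes the rows and columns of $R$. Conversely, every Borel matrix function with these properties defines a linear smoother through its last row. With $Y:=(Y_1,\dots,Y_N)^{\mathsf T}$, exchangeability gives

$$\mathsf{PE}[\hat m]=N^{-1}\mathsf E|R(\Theta_1,\dots,\Theta_N)Y|^2.\tag{2}$$

Designing predictors through this identity is an idea from learning theory (Haussler et al., 1994; Forster and Warmuth, 2002).

**Definition 3.** Let $\Pi:=I-\mathbf 1\mathbf 1^{\mathsf T}/N$ and $x\in\mathbb T^N$. Call $i$ *tied* if $x_k=x_i$ for some $k\ne i$. Suppose that $\Gamma$ is a symmetric matrix, invariant under the permutations of indices that fix $x$. Let $\Sigma(\Gamma)$ be diagonal, with $i$th entry $\Gamma_{ii}-\Gamma_{ik}$ if $i$ is tied to $k$, and $0$ if $i$ is untied. Denote by $\mathcal C(x)$ the closed convex cone of such matrices with

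$$\Gamma\succeq0,\qquad \Gamma\mathbf 1=0,\qquad \Gamma\succeq\Pi\,\Sigma(\Gamma)\,\Pi .$$

A nonzero $\Gamma\in\mathcal C(x)$ *matches* the smoother at $x$ if $R(x)\Gamma=\Lambda\Pi$ for some diagonal $\Lambda$.

One may read $\Gamma$ as a prior covariance for $\Pi Y$, and $\Sigma(\Gamma)$ as the noise variance revealed by replicates. Matching says that each residual is uncorrelated with the contrasts of the other responses.

### 2.2. Admissibility and improvement

**Theorem 1.** *Let $\hat m$ be a linear smoother.*

(i) *Suppose that $R$ is continuous on $\mathbb T^N$ and that every $x$ has a matching matrix of rank $n$. Then any estimator whose MISE is no larger throughout the normal model equals $\hat m$ Lebesgue almost everywhere. In particular, $\hat m$ is admissible.*

(ii) *If $R$ is continuous at a point $x$ which has no matching matrix, then another linear smoother universally improves $\hat m$.*

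(iii) *If the weights are positive and continuous, then $\hat m$ is admissible if and only if every $x$ has a matching matrix.*

**Proof.** See Appendix. □

**Remark 1.** Ties have probability zero, but they matter because the design density may be arbitrarily concentrated. By the uniqueness in (i), admissibility persists in any larger model in which $(\Theta_1,Y_1)$ has a joint density.

The next result gives an explicit improvement. Let $\|\cdot\|_*$ be the sum of the singular values. For a matrix $R$ with unit diagonal, define

$$\tau(R):=\min\{\|R\Lambda\|_*:\ \Lambda\succeq0\text{ diagonal},\ \operatorname{tr}\Lambda=1\}.$$

Among matrices of operator norm at most one that maximize $\min_i(UR)_{ii}$, let $U$ have the least Frobenius norm. Put

$$\tilde R:=\{\operatorname{diag}(UR)\}^{-1}UR.\tag{3}$$

**Theorem 2.** *Let $R$ be the residual matrix of a linear smoother $\hat m$. Then:*

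(i) *$\tau\ge1$, with equality if and only if $R\Lambda$ is symmetric positive semidefinite for some nonzero diagonal $\Lambda\succeq0$.*

(ii) *$|\tilde Ry|\le|Ry|/\tau$ for all $y\in\mathbb R^N$. No Borel predictors $\phi_i$ of $y_i$ from the other coordinates satisfy $\sum_i(y_i-\phi_i)^2\le t^2|Ry|^2$ for all $y$ with $0\le t<1/\tau$.*

(iii) *$\tilde R$ defines a linear smoother $\tilde m$. For every distribution, with $\tau$ evaluated at $R(\Theta_1,\dots,\Theta_N)$,*

$$\mathsf{PE}[\tilde m]\le \mathsf E\big[\tau^{-2}\{Y_N-\hat m(\Theta_N)\}^2\big].$$

**Proof.** See Appendix. □

**Remark 2.** Rotating the residual vector is the device of Cohen (1966). Here we must also restore the unit diagonal, because the response being predicted is unavailable. That step produces the factor $\tau^{-2}$.

## 3. Local polynomial regression

A *kernel* is a continuous function $K\ge0$ with $K(-u)=K(u)$ and $K(0)>0$. Its *matrices of order $r$* are $\{K(z_j-z_l)\}_{j,l\le r}$, for arbitrary points $z_1,\dots,z_r$. Whenever a local least squares problem is singular, we use the sample mean.

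### 3.1. Constant fitting

For $p=0$ the estimator is

$$\hat m_0(\theta):=\frac{\sum_{j\le n}K(\Theta_j-\theta)Y_j}{\sum_{j\le n}K(\Theta_j-\theta)}.$$

**Theorem 3.** *Let $n\ge1$ and $r:=\lfloor(n+1)/2\rfloor$.*

(i) *If $K>0$ and all its matrices of order $r$ are positive semidefinite, then $\hat m_0$ is admissible. If this holds for every order, then $\hat m_0$ remains admissible when $\sigma$ is known.*

(ii) *If some matrix of order $r$ is not positive semidefinite, then a linear smoother universally improves $\hat m_0$.*

**Proof.** See Appendix. □

The matching matrix is the covariance of an intrinsic autoregression (Besag and Kooperberg, 1995). It depends on the design, so it is not a prior for $m$; Theorem 1 overcomes this.

By Bochner's theorem, the matrices of a kernel are all positive semidefinite exactly when its Fourier coefficients are nonnegative. Hence we have

**Corollary 1.** *Let $K$ be the $d$-fold product of a positive continuous circular kernel with Fourier series $\{1+2\sum_j\gamma_j(\kappa)\cos(j\theta)\}/(2\pi)$. Then $\hat m_0$ is admissible for every $n$ if and only if $\gamma_j(\kappa)\ge0$ for all $j$. This includes the von Mises, wrapped normal and wrapped Cauchy kernels, at every concentration.*

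### 3.2. Fitting of higher degree

**Theorem 4.** *Let $K>0$, $p\ge1$ and $n\ge3dp+2$, and let $\hat m_p$ be the intercept of the local fit of (1). Then the smoother defined by (3) universally improves $\hat m_p$, which is therefore inadmissible. If $K$ is real analytic, then $\tau>1$ almost everywhere on $\mathbb T^N$, so the improvement is strict for every absolutely continuous design, provided that $\sigma^2(\cdot)>0$ and the risk is finite.*

*For all sufficiently large $n$, the risk of $\hat m_p$ is finite throughout the normal model.*

**Proof.** See Appendix. □

### 3.3. Generalizations and extensions

The main attraction of the local linear fit is that its leading bias does not involve $f$. On the torus this property is compatible with admissibility. Let $K$ be the product von Mises density with concentration $\kappa$, and define

$$\hat m^*(\theta):=\frac{\sum_{j\le n}K(\Theta_j-\theta)Y_j/\hat f_j}{\sum_{j\le n}K(\Theta_j-\theta)/\hat f_j},\qquad
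\hat f_j:=\frac1n\Big\{K(\Theta_j-\theta)+\sum_{k\le n}K(\Theta_j-\Theta_k)\Big\}.$$

Dividing by an estimated density is a known device (Jones et al., 1994; Coifman and Lafon, 2006). Our proof of admissibility uses the fact that $\theta$ enters $\hat f_j$ on the same footing as the design points.

**Theorem 5.** *The estimator $\hat m^*$ is admissible for every $n$, $d$ and $\kappa>0$. Moreover, assume that*

(i) *$\kappa\to\infty$ and $n^{-1}\kappa^{d/2}\log n\to0$;*

(ii) *$f$ is positive and $C^1$, $\sigma^2(\cdot)$ is continuous, and $m$ is $C^2$ with Hessian $H_m$.*

*Then, at each $\theta$,*

$$\mathsf E[\{\hat m^*(\theta)-m(\theta)\}^2\mid\Theta_1,\dots,\Theta_n]=\frac{\operatorname{tr}^2\{H_m(\theta)\}}{4\kappa^2}+\Big(\frac{\kappa}{4\pi}\Big)^{d/2}\frac{\sigma^2(\theta)}{nf(\theta)}+o_p(\kappa^{-2}+n^{-1}\kappa^{d/2}).$$

**Proof.** See Appendix. □

This is the expansion found for the local linear fit in Theorem 2 of Di Marzio et al. (2009).

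Finally, the classification does not depend on periodicity or on the use of sines.

**Theorem 6.** *Replace $\mathbb T$ by $[0,1]^d$, with kernels defined on $[-1,1]^d$. Then Theorems 1–3 hold unchanged. Theorem 4 holds for ordinary local polynomials of total degree $p\ge1$, provided that $K$ is positive and nonconstant and $n\ge3\binom{d+p}{p}-1$.*

**Proof.** See Appendix. □

## 4. Examples

*The Epanechnikov kernel.* On the circle, take $K(u)=(\cos u-\cos h)_+$ with $0<h<\pi/2$. Use the points $-\delta,0,\delta$, where $0<2\delta<h$. At the vector $(1,-2\cos\delta,1)$, the quadratic form of the kernel matrix equals $-4(1-\cos\delta)^2\cos h<0$. For $K(u)=(1-u^2)_+$ on the line and small $\delta$, the vector $(1,-2K(\delta),1)$ gives $-4\delta^4$, and other bandwidths follow by scaling. In both cases $\hat m_0$ can be universally improved for every $n\ge5$. With the Gaussian kernel on the cube it is always admissible.

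*A large gain.* For a continuous design on the circle, predict by the response at the nearest design point in the clockwise direction. Then $R=I-P$ almost surely, where $P$ is the matrix of an $N$-cycle. By convexity and cyclic symmetry, $\Lambda=I/N$ attains the minimum defining $\tau$. Therefore

$$\tau=\frac2N\sum_{k=0}^{N-1}\sin\frac{\pi k}N=\frac2N\cot\frac{\pi}{2N}.$$

Formula (3) multiplies the prediction error by at most $3/4$ when $n=2$. The bound tends to $\pi^2/16\approx0.62$ as $n$ grows, whatever the regression function and error distribution.

## Appendix

**Proof of Theorem 1.** (i) Suppose that $\mathsf{PE}[\hat m+g]\le\mathsf{PE}[\hat m]$ throughout the normal model. Write $g=g(x,y)$, where $x\in\mathbb T^N$ lists the design points and then the prediction point, and $y\in\mathbb R^n$. Since $R$ is bounded, taking $f$ uniform and $m=0$ shows that $g$ is locally square-integrable.

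Fix distinct points $z_1,\dots,z_N$, and let $B_j$ be disjoint balls of radius $\delta$ centred at them. For a word $a\in\{1,\dots,N\}^N$, put $z_a:=(z_{a_1},\dots,z_{a_N})$, and let $c(a)$ be its vector of letter counts. For a probability vector $\omega$, put $\omega^a:=\prod_i\omega_{a_i}$.

Given $\mu\in\mathbb R^N$ and $s\in(0,\infty)^N$, let $\mathsf E_a$ refer to independent normal $Y_i$ with means $\mu_{a_i}$ and variances $s_{a_i}$, together with independent $u_1,\dots,u_N$ uniform on the unit ball. Set

$$r_{a,\delta}:=\{R(z_a+\delta u)Y\}_N,\qquad r_a:=r_{a,0},\qquad g_{a,\delta}:=g(z_a+\delta u,Y_1,\dots,Y_n).$$

*Step 1: clustered designs.* We claim that, for all $\omega,\mu,s$,

$$\sum_a\omega^a\mathsf E_a(r_{a,\delta}-g_{a,\delta})^2\le\sum_a\omega^a\mathsf E_ar_{a,\delta}^2.\tag{4}$$

Consider the density which spreads mass $\omega_j$ uniformly on $B_j$. It is an almost everywhere limit of uniformly bounded, smooth, positive densities. So the assumed inequality extends to it, by Fatou's lemma on the left and bounded convergence on the right.

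Now take $\sigma^2\le\min_js_j$. Choose smooth functions $\bar\mu,\bar s$ which equal $\mu_j$ and $(s_j-\sigma^2)^{1/2}$ on $B_j$. Average the inequality over the random smooth function $m=\bar\mu+\bar sZ_k$, where

$$Z_k(\theta):=k^{-d/2}\sum_{t\in\{1,\dots,k\}^d}\{\xi_t\cos(t^{\mathsf T}\theta)+\xi_t'\sin(t^{\mathsf T}\theta)\}$$

has independent standard normal coefficients. The variance of $Z_k$ is one, and its covariance at distinct points tends to zero as $k\to\infty$. Hence, given distinct $\Theta_i\in B_{a_i}$, the density of $Y$ converges pointwise to its density under $\mathsf E_a$. The same two limit theorems give (4).

*Step 2: shrinking the clusters.* Taking $\omega$ uniform in (4) shows that, for each $(\mu,s)$, $\mathsf E_ag_{a,\delta}^2$ stays bounded as $\delta\to0$. Continuity of $R$ gives $\mathsf E_a(r_{a,\delta}-r_a)^2\to0$. Let $h_{a,\delta}(y)$ be the average of $g(z_a+\delta u,y)$ over $u$. Jensen's inequality gives

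$$\sum_a\omega^a\mathsf E_a(h_{a,\delta}^2-2h_{a,\delta}r_a)\le o(1).$$

Choose a sequence $\delta\to0$ along which every $h_{a,\delta}$ converges weakly to some $h_a$, in the $L_2$ space of one fixed $(\mu,s)$. Weak convergence then holds for every $(\mu,s)$. Indeed, the norms are bounded, and integrals against bounded compactly supported functions converge. Weak lower semicontinuity yields

$$\sum_a\omega^a\mathsf E_a(h_a^2-2h_ar_a)\le0\quad\text{for all }\omega,\mu,s,\tag{5}$$

with every term finite.

*Step 3: isolating one count vector.* This step is in the spirit of stepwise Bayes arguments (Brown, 1981). Suppose that some $h_a$ is not almost everywhere zero. Among the count vectors of such words, let $c$ have the largest Euclidean norm.

Take $\omega_j$ proportional to $T^{c_j}$, so that $\omega^a$ is proportional to $T^{c^{\mathsf T}c(a)}$. Any other count vector $c'$ contributing to (5) has $c^{\mathsf T}c'<|c|^2$. Letting $T\to\infty$ gives

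$$\sum_{a:c(a)=c}\mathsf E_a(r_a-h_a)^2\le\sum_{a:c(a)=c}\mathsf E_ar_a^2\quad\text{for all }\mu,s.\tag{6}$$

*Step 4: a prior for this count vector.* We use the method of Blyth (1951). Fix a word $a$ with counts $c$, and a matching matrix $\Gamma$ of rank $n$ at $z_a$. Put $\Sigma:=\Sigma(\Gamma)$. Let $\xi$ be centred normal with covariance $\Gamma-\Pi\Sigma\Pi$, and let $\beta$ be independent centred normal with variance $t^2$.

If $a_i=a_k$, then $\mathsf{Var}(\xi_i-\xi_k)=0$. We may therefore set $\mu_{a_i}:=\xi_i+\beta$ and $s_{a_i}:=\Sigma_{ii}+\eta$. Average (6) over $(\xi,\beta)$ and let $\eta\downarrow0$. In the limit

$$Y=\beta\mathbf 1+\zeta,$$

where $\zeta$ is centred normal, independent of $\beta$, and $\Pi\zeta$ has covariance $\Gamma$. This law is nonsingular, so Fatou's lemma preserves the inequality. The other words in (6) are permutations of $a$, and the same description applies to them with $\Gamma$ permuted.

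Put $W:=(Y_2-Y_1,\dots,Y_n-Y_1)$. If $v\perp\mathbf 1$ and $v_N=0$, then

$$\mathsf{Cov}(r_a,v^{\mathsf T}Y)=(R\Gamma v)_N=(\Lambda v)_N=0.$$

Thus $r_a$ is independent of $W$. Let $\zeta':=\zeta_1-\mathsf E[\zeta_1\mid W]$. Observing $Y_1,\dots,Y_n$ is equivalent to observing the independent pair $W,\ \beta+\zeta'$. Consequently

$$b_a:=\mathsf E[r_a\mid Y_1,\dots,Y_n]=\frac{\mathsf{Cov}(r_a,\zeta')}{t^2+\mathsf{Var}\,\zeta'}(\beta+\zeta'),\qquad \mathsf Eb_a^2=O(t^{-2}).$$

Since $h^2-2hb\ge h^2/2-2b^2$, the averaged form of (6) gives $\sum_{c(a)=c}\mathsf Eh_a^2=O(t^{-2})$. As $t\to\infty$, $t$ times the density of $(Y_1,\dots,Y_n)$ converges pointwise to a positive function, because $W$ is nonsingular. By Fatou's lemma, all these $h_a$ vanish almost everywhere. This contradicts the choice of $c$, so every $h_a$ vanishes.

*Step 5: conclusion.* Take $a=(1,\dots,N)$ and a bounded rational box $Q\subset\mathbb R^n$. The averages of $x\mapsto\int_Qg(x,y)\,\mathrm dy$ over $B_1\times\dots\times B_N$ tend to zero along our sequence. The distinct centres were arbitrary, so this function vanishes almost everywhere, by Lebesgue's differentiation theorem. There are countably many $Q$, and hence $g=0$ almost everywhere.

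(ii) We use the Frobenius inner product and norm. Let $\mathcal Z$ be the space of matrices with zero diagonal and zero row sums. A matrix with zero row sums is orthogonal to $\mathcal Z$ exactly when it has the form $\Lambda\Pi$. Thus the projection on $\mathcal Z$ of

$$\{R(x)\Gamma:\ \Gamma\in\mathcal C(x),\ \operatorname{tr}\Gamma=1\}$$

is a compact convex set which excludes zero. It is nonempty since $\Pi\in\mathcal C(x)$. Its point $G$ of least norm is invariant under the permutations fixing $x$, and satisfies

$$\langle G,R(x)\Gamma\rangle\ge\|G\|^2\operatorname{tr}\Gamma,\qquad\Gamma\in\mathcal C(x).$$

Let $O$ be a product of balls of a common radius centred at the $x_i$. Make the radius so small that balls with distinct centres are disjoint and $\|R-R(x)\|\le\|G\|/4$ on $O$. Replace $R$ by $R-G$ on $O$, and by the correspondingly permuted matrix on each permuted copy of $O$. This consistently defines a linear smoother. On $O$,

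$$|RY|^2-|(R-G)Y|^2\ge2(GY)^{\mathsf T}R(x)Y-\tfrac32\|G\|^2|\Pi Y|^2.$$

If $O$ has probability zero, the risk is unchanged. Otherwise, condition on $(\Theta_1,\dots,\Theta_N)\in O$. The $Y_i$ are then independent, and identically distributed within each tied group of $x$. So the conditional expectation $\Gamma$ of $\Pi YY^{\mathsf T}\Pi$ belongs to $\mathcal C(x)$. The conditional mean of the right side above is therefore at least $\|G\|^2\operatorname{tr}\Gamma/2$, which is positive if $\sigma^2(\cdot)>0$. Now apply (2).

(iii) It suffices to show that every matching $\Gamma$ has rank $n$. The matrix $I-R$ is stochastic and irreducible. Hence $R$ annihilates only constants, and $\varpi^{\mathsf T}R=0$ for a positive vector $\varpi$. From $\varpi^{\mathsf T}\Lambda\Pi=0$ we see that $\varpi_i\Lambda_{ii}$ is constant. If this constant were zero, then $R\Gamma=0$ and so $\Gamma=0$. Thus $\Lambda$ is invertible, and $R\Gamma$ has rank $n$. □

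**Proof of Theorem 2.** We have $\|R\Lambda\|_*=\max_U\operatorname{tr}(UR\Lambda)$, the maximum being over contractions. The minimax theorem gives

$$\tau=\max_U\min_i(UR)_{ii},$$

and $U=I$ shows that $\tau\ge1$. Also $\operatorname{tr}(R\Lambda)=1$, and a matrix $M$ satisfies $\|M\|_*=\operatorname{tr}M$ exactly when it is symmetric positive semidefinite. This proves (i) and the first assertion of (ii).

Suppose that predictors $\phi_i$ achieve a factor $t$. Average their inequality over a centred normal $y$ with covariance $C\succeq0$. Normal conditional means are linear, so

$$\inf_B\operatorname{tr}\{(B^{\mathsf T}B-t^2R^{\mathsf T}R)C\}\le0,$$

where $B$ ranges over matrices with unit diagonal. The expression is convex in $B$ and linear in $C$, and the matrices $C\succeq0$ of trace one form a compact convex set. By the minimax theorem, the infimum over $B$ of the largest eigenvalue of $B^{\mathsf T}B-t^2R^{\mathsf T}R$ is nonpositive. It is attained, since this eigenvalue tends to infinity with $\|B\|$.

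For a minimizer, $|By|\le t|Ry|$ for all $y$. Hence $t>0$ and $B=tU'R$ for a contraction $U'$. Its diagonal gives $(U'R)_{ii}=1/t$, so $1/t\le\tau$.

Finally, the matrix $U$ in (3) is unique, so it respects permutations. It is a semialgebraic, hence Borel, function of $R$. Thus $\tilde R$ defines a linear smoother, and (iii) follows from (2), part (ii) and exchangeability. □

**Proof of Theorem 3.** For $x\in\mathbb T^N$, put

$$A_{ik}:=K(x_i-x_k),\qquad D:=\operatorname{diag}(A\mathbf 1),\qquad L:=D-A.$$

Suppose that the graph of positive entries of $A$ is connected, as it always is when $K>0$. Then $L\succeq0$ annihilates only constants, and $R=\{\operatorname{diag}(L)\}^{-1}L$. Matching means that $L\Gamma=\Lambda'\Pi$ for a diagonal $\Lambda'$. Since $\mathbf 1^{\mathsf T}L=0$, this forces $\Lambda'$ to be a multiple of $I$. So the only candidates are positive multiples of the Moore–Penrose inverse $L^+$, which has rank $n$ and satisfies $LL^+=\Pi$.

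If $x_i=x_k$, then $L(e_i-e_k)=D_{ii}(e_i-e_k)$, where $e_i$ is the $i$th coordinate vector. Thus $\Sigma:=\Sigma(L^+)$ has entry $1/D_{ii}$ at each tied index. A matching matrix therefore exists if and only if

$$u^{\mathsf T}L^+u\ge u^{\mathsf T}\Sigma u\quad\text{for all }u\perp\mathbf 1.\tag{7}$$

(i) For $u\perp\mathbf 1$ we have $u^{\mathsf T}L^+u=\sup_v(2u^{\mathsf T}v-v^{\mathsf T}Lv)$. Taking $v=\Sigma u$ gives

$$u^{\mathsf T}L^+u\ge u^{\mathsf T}\Sigma u+v^{\mathsf T}Av.$$

The vector $v$ is supported on the tied indices, which occupy at most $\lfloor N/2\rfloor=r$ locations. Hence $v^{\mathsf T}Av\ge0$, and Theorem 1(i) applies.

If all kernel matrices are positive semidefinite, the same calculation gives (7) with $\Sigma=D^{-1}$. When $\sigma$ is known, Steps 1–3 in the proof of Theorem 1 remain valid for $s_j\ge\sigma^2$. In Step 4 use $\rho L^+$ and $\rho D^{-1}$ as $\Gamma$ and $\Sigma$, with $\rho\ge\sigma^2\max_iD_{ii}$.

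(ii) Choose a smallest set of points whose kernel matrix is not positive semidefinite. It has at most $r$ points, and its graph is connected by minimality. Form $x$ by repeating each point at least twice. Then $R$ is continuous at $x$ and $\Sigma=D^{-1}$.

As $A\not\succeq0$, there are $v\ne0$ and $\alpha>0$ with $Av=-\alpha Dv$. For $u:=Dv$ we have $Lv=(1+\alpha)u$. So $u\perp\mathbf 1$ and

$$u^{\mathsf T}L^+u=\frac{u^{\mathsf T}D^{-1}u}{1+\alpha}.$$

This violates (7), and Theorem 1(ii) applies. □

**Proof of Theorem 4.** Let $v(u)$ be the column of the $q:=1+dp$ functions $1$ and $\sin^tu_j$. They are analytic and linearly independent, $v(0)=e_1$, and $N\ge3q$. For a measure $\nu=\sum_lc_l\delta_{z_l}$, put

$$M_\nu(\theta):=\sum_lc_lK(z_l-\theta)v(z_l-\theta)v(z_l-\theta)^{\mathsf T},\qquad
\ell_\nu(\theta,\psi):=e_1^{\mathsf T}\operatorname{adj}\{M_\nu(\theta)\}v(\psi-\theta).$$

Let $\Delta_S(\theta,\psi)$ be the determinant with columns $v(\psi-\theta)$ and $v(z_l-\theta)$, $l\in S$. The Cauchy–Binet formula gives

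$$\ell_\nu(\theta,\psi)=\sum_{|S|=q-1}\Delta_S(\theta,\theta)\Delta_S(\theta,\psi)\prod_{l\in S}c_lK(z_l-\theta).\tag{8}$$

In particular, atoms at $\theta$ or $\psi$ do not contribute. Hence, with $\nu(x):=\sum_{l\le N}\delta_{x_l}$ and $i\ne j$,

$$R_{ij}=-K(x_j-x_i)\,\ell_{\nu(x)}(x_i,x_j)\big/\det M_{\nu(x)-\delta_{x_i}}(x_i).$$

For almost every choice of the points other than $x_j$, the matrix $M$ at $x_i$ built from the remaining $N-2$ points is nonsingular. Then $\ell_{\nu(x)}(x_i,x_j)$ is analytic in $x_j$ and positive at $x_j=x_i$. Thus, for almost every $x$, all fits are nonsingular and all $R_{ij}$ are nonzero.

If $\tau=1$ at such an $x$, Theorem 2(i) gives $R_{ij}\Lambda_{jj}=R_{ji}\Lambda_{ii}$, so every $\Lambda_{ii}$ is positive. It follows that $R_{12}R_{23}R_{31}=R_{21}R_{32}R_{13}$. This says that $\Phi_{\nu(x)}=0$, where

$$\Phi_\nu:=\ell_\nu(x_1,x_2)\ell_\nu(x_2,x_3)\ell_\nu(x_3,x_1)-\ell_\nu(x_2,x_1)\ell_\nu(x_3,x_2)\ell_\nu(x_1,x_3).$$

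We shall show that the continuous function $x\mapsto\Phi_{\nu(x)}$ is not identically zero. Then $\tau>1$ almost everywhere on a nonempty open set, which has full measure if $K$ is analytic. The assertions about improvement follow from Theorem 2(iii).

Suppose that it is identically zero. Fix $x_1,x_2,x_3$ and finitely many further points, and let $\nu$ give masses $c$ to all these points. By (8), $\Phi_\nu$ is a homogeneous polynomial in $c$ of degree $3(q-1)\le N-3$. It vanishes at

$$c=(1,1,1,0,\dots,0)+k$$

for every nonnegative integer vector $k$ with sum $N-3$. This simplex lattice determines polynomials of degree at most $N-3$ on the hyperplane $\sum c_l=N$. By homogeneity, the polynomial vanishes identically. Therefore

$$\Phi_\nu=0\quad\text{for all }x_1,x_2,x_3\text{ and every finitely supported }\nu.\tag{9}$$

Now let $x_1,x_2,x_3,z_1$ have all coordinates equal to $0,\pi/6,\pi/3,5\pi/6$, respectively. Let $\nu$ have unit masses at $z_1,\dots,z_{q-1}$, so that (8) has a single term. Since $v(z_1-x_1)=v(x_2-x_1)$, the first product in $\Phi_\nu$ vanishes.

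For each pair $(\theta,\psi)$ in the second product, $v(z_1-\theta)$ differs from both $v(0)$ and $v(\psi-\theta)$. All these vectors have first entry one, so the first two columns of each of the six determinants involved are independent. The values of $v$ span $\mathbb R^q$. Each determinant is therefore a nonzero analytic function of $z_2,\dots,z_{q-1}$ (a nonzero constant if $q=2$). Choosing these points so that all six are nonzero contradicts (9).

It remains to prove finiteness. Split the data into $b=\lfloor n/q\rfloor$ disjoint groups of size $q$, and let $\Delta_k$ be the determinant of the regressors in group $k$. The weights are bounded by a constant times $1/\det M$. By Cauchy–Binet and the arithmetic-geometric mean inequality, $\det M$ is at least a positive constant times $\prod_k|\Delta_k|^{2/b}$. Given the prediction point, the $\Delta_k$ are independent. A nonzero algebraic or trigonometric polynomial has a locally integrable negative power, and $f$ is bounded. So the weights have finite second moments when $b$ is large. □

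**Proof of Theorem 5.** In the proof of Theorem 3(i), use

$$A_{ik}:=b_iK(x_i-x_k)b_k,\qquad b_i:=1\Big/\sum_{k\le N}K(x_i-x_k).$$

This matrix is continuous in $x$ and positive semidefinite, has positive entries, and has equal rows at tied indices. Its smoother is $\hat m^*$, so admissibility follows as before.

For the expansion, put $h:=\kappa^{-1/2}$, $\lambda:=\kappa^{d/2}/n$ and $K_j:=K(\Theta_j-\theta)$. Laplace's method gives

$$\sup K=O(h^{-d}),\quad \int K^2\sim\Big(\frac\kappa{4\pi}\Big)^{d/2},\quad\int K\,uu^{\mathsf T}\sim h^2I,\quad\int K^2|u|^2=O(h^{2-d}).$$

As $K$ is symmetric and $f$ is $C^1$, $K*f-f=o(h)$ uniformly. Thus $\epsilon_j:=\hat f_j-f(\Theta_j)$ satisfies $\mathsf E[\epsilon_j^2\mid\Theta_j]=o(h^2)+O(\lambda)$ uniformly. Bernstein's inequality and $\lambda\log n\to0$ give $\max_j|\epsilon_j|=o_p(1)$. Consequently, by Chebyshev's inequality,

$$\frac1n\sum_j\frac{K_j}{\hat f_j}=1+o_p(1),\qquad
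\frac1{n^2}\sum_j\frac{K_j^2\sigma^2(\Theta_j)}{\hat f_j^2}=\frac{\sigma^2(\theta)\int K^2}{nf(\theta)}+o_p(\lambda).$$

This gives the conditional variance.

For the bias, the average $n^{-1}\sum_jK_j\{m(\Theta_j)-m(\theta)\}/f(\Theta_j)$ has mean $h^2\operatorname{tr}H_m(\theta)/2+o(h^2)$ and variance $O(\lambda h^2)$. With probability tending to one, replacing $f(\Theta_j)$ by $\hat f_j$ changes it by at most a constant times

$$\frac1n\sum_jK_j|\Theta_j-\theta||\epsilon_j|=o_p(h^2)+O_p(h\lambda^{1/2}),$$

where $|\Theta_j-\theta|$ is distance on the torus. The conditional bias is therefore $h^2\operatorname{tr}H_m(\theta)/2+o_p(h^2+\lambda^{1/2})$, as required. □

**Proof of Theorem 6.** The proofs of Theorems 1–3 apply on the cube. In Theorem 1(i) take the $z_j$ interior, and in Theorem 1(ii) intersect the balls with the cube.

In the proof of Theorem 4, let $v$ list the $q=\binom{d+p}p$ monomials. Only the contradiction to (9) needs a new argument. Choose points $z_1,\dots,z_q$ at which polynomial interpolation is unique, with Lagrange basis $P_1,\dots,P_q$. Give them masses $1/t_l$, with $t_l>0$. Since $v(\psi-\theta)=\sum_lP_l(\psi)v(z_l-\theta)$,

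$$\frac{\ell_\nu(\theta,\psi)}{\det M_\nu(\theta)}=\sum_l\frac{P_l(\theta)P_l(\psi)\,t_l}{K(z_l-\theta)}.$$

So (9) becomes a polynomial identity in $t$. Put $x_3=z_1$ and compare the coefficients of $t_1^2t_2$. Whenever $P_1P_2$ is nonzero at $x_1$ and $x_2$, this gives

$$K(z_2-x_1)K(z_1-x_2)=K(z_2-x_2)K(z_1-x_1).$$

The permitted $(z_1,z_2,x_1,x_2)$ are dense, so the identity holds everywhere by continuity. Taking $x_i=z_i$ gives $K(z_1-z_2)^2=K(0)^2$. Hence $K$ is constant, contrary to assumption. □

## References

Besag, J., Kooperberg, C., 1995. On conditional and intrinsic autoregressions. Biometrika 82, 733–746.

Blyth, C.R., 1951. On minimax statistical decision procedures and their admissibility. The Annals of Mathematical Statistics 22, 22–42.

Brown, L.D., 1981. A complete class theorem for statistical problems with finite sample spaces. The Annals of Statistics 9, 1289–1300.

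Brown, L.D., 1990. An ancillarity paradox which appears in multiple linear regression. The Annals of Statistics 18, 471–493.

Cline, D.B.H., 1988. Admissible kernel estimators of a multivariate density. The Annals of Statistics 16, 1421–1427.

Cohen, A., 1966. All admissible linear estimates of the mean vector. The Annals of Mathematical Statistics 37, 458–463.

Coifman, R.R., Lafon, S., 2006. Diffusion maps. Applied and Computational Harmonic Analysis 21, 5–30.

Di Marzio, M., Panzera, A., Taylor, C.C., 2009. Local polynomial regression for circular predictors. Statistics and Probability Letters 79, 2066–2075.

Fan, J., 1992. Design-adaptive nonparametric regression. Journal of the American Statistical Association 87, 998–1004.

Fan, J., 1993. Local linear regression smoothers and their minimax efficiencies. The Annals of Statistics 21, 196–216.

Forster, J., Warmuth, M.K., 2002. Relative expected instantaneous loss bounds. Journal of Computer and System Sciences 64, 76–102.

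Haussler, D., Littlestone, N., Warmuth, M.K., 1994. Predicting {0,1}-functions on randomly drawn points. Information and Computation 115, 248–292.

Jones, M.C., Davies, S.J., Park, B.U., 1994. Versions of kernel-type regression estimators. Journal of the American Statistical Association 89, 825–832.

Zhao, L.H., 1999. Improved estimators in nonparametric regression problems. Journal of the American Statistical Association 94, 164–173.
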